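\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\textrm{var}}
\newcommand{\cov}{\textrm{cov}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{An estimator of log-linear nonstationarity for Gaussian time series with an arbitrary spectrum, based on auxiliary polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_t=\sigma_tY_t$, $t=1,\ldots,T$, where $\{Y_t\}$ is a zero mean stationary Gaussian series and $\log\sigma_t$ is linear in a fixed number of known covariates. We show that $\sigma_t$ can be estimated, up to a constant factor, almost as accurately under a completely unknown spectrum as under white noise. For integer covariates of size polynomial in $T$, which include polynomials, splines with integer knots and seasonal indicators, we construct an unbiased estimator of the coefficients whose risk is within a factor $O(\log^3T)$ of the white noise minimax risk. The bound holds for every spectral measure that gives a nonsingular covariance matrix, and for every pattern of missing values that leaves a fixed proportion of the data. It therefore covers long memory, band-limited and singular spectra, and infill sampling. It yields a test of stationarity whose level and power are both uniform in the spectrum. For bounded real covariates and coefficients, the spectrum enters the bound only through the iterated logarithm of a condition number. We also obtain a test against a specified linear distortion of the series, and show that uniform consistency is impossible if $\sigma$ is only assumed to be smooth. The estimator is built from logarithms of polynomials that vanish to high order at all complex sinusoids. It is not computationally efficient.

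{\bf Keywords and phrases} Auxiliary polynomial, infill asymptotics, long memory, missing data, modulated time series, test for second order stationarity.
\end{abstract}

\section{Introduction}

A stationary series with strong dependence can have long quiet stretches and long turbulent ones. Any method for detecting nonstationarity must therefore allow for the unknown spectrum, and the usual remedy is to estimate it. Dwivedi and Subba Rao (2009) divide the discrete Fourier transform (DFT) by the square root of a spectral density estimate, and then examine the autocovariances of the resulting sequence. Their theory is for short memory linear processes whose spectral density is smooth and bounded away from zero. They recommend a ridge when the estimate is small, and they conjecture that long memory and nonlinearity can be allowed. This raises a basic question. If nothing is assumed about the spectrum, under the null or under the alternative, how much harder is it to measure nonstationarity than it is in white noise?

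Earlier methods restrict the dependence. This is so for tests that compare local spectra (Priestley and Subba Rao (1969), Paparoditis (2009), Preu{\ss}, Vetter and Dette (2013), Casini and Perron (2021)), and for the extension of the DFT test to mixing series (Jentsch and Subba Rao (2015)). Sen, Preu{\ss} and Dette (2013) allow long memory of fractional type. The closest work concerns the uniformly modulated process $X_t=\sigma_tY_t$ of Priestley (1965). Schmidt, Wornowizki, Fried and Dehling (2021) test for constant $\sigma$ when $\{Y_t\}$ is $\beta$-mixing. Anderes and Stein (2011) and Kim and Zhu (2016) estimate $\sigma$ from dense samples when the correlation function has a specified form, at least near the origin. Unrestricted Gaussian spectra are studied by P\"otscher and Preinerstorfer (2019) for tests on regression coefficients, and there standard tests can have size one whatever the critical value. We know of no earlier estimator that is even uniformly consistent, over all spectra, for a variance function as simple as the exponential of a quadratic.

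In this paper we answer the question, up to logarithmic factors, for modulated Gaussian series whose variance follows the log-linear model of Harvey (1976). In Section \ref{sec:est} we define an estimator and a test that use no estimate of the spectrum. The main result is in Section \ref{sec:main}. Suppose that there is a fixed number of integer covariates of polynomial size, and that a fixed proportion of the series is observed. Then the risk of the estimator is within a factor $O(\log^3T)$ of the white noise minimax risk, for every stationary Gaussian $\{Y_t\}$ with a nonsingular covariance matrix. The result extends to random fields, and to a class of nonlinear long memory series whose innovations have a Gaussian component. In Section \ref{sec:beyond} we treat bounded real covariates and specified frequency dependent alternatives, under a condition number bound that enters only through its iterated logarithm. We also show there that smoothness of $\sigma$ cannot replace the parametric model. Section \ref{sec:ex} contains examples.

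The proofs are given in the appendix. Throughout, $C$ denotes an absolute constant and $T\geq2$.

\section{The estimator, motivation and test statistic}\label{sec:est}

\subsection{Motivation}

Suppose that we observe
\begin{equation}\label{eq:model}
X_t=\sigma_tY_t,\qquad \log\sigma_t=\theta'g_t,\qquad t\in S\subset\{1,\ldots,T\}.
\end{equation}
The covariates $g_t\in\R^m$ and the set $S$ are known and nonrandom, while $\theta\in\R^m$ is unknown. An intercept is absorbed into the stationary series $\{Y_t\}$.

The DFT is useful because it turns a well behaved series into many nearly independent pieces, over which one can average. No fixed linear transform does this for every spectrum. If $\{Y_t\}$ is a strong sinusoid of generic frequency plus weak noise, then every coordinate of the transform is essentially a function of the same two random amplitudes.

We look instead for a nonlinear statistic that no single frequency can influence much. Let $A\subset S$ have $n$ elements, write $x_A=(x_t)_{t\in A}$, and let $P$ be a homogeneous polynomial of degree $n$ in $x_A$. Multiplying the data by $\sigma$ adds $n\log\sigma$ to $\log|P|$. For a general $P$ this is of no use, because the standard deviation of $\log|P(Y_A)|$ can also be of order $n$. Suppose, however, that
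\begin{equation}\label{eq:flat}
\Big(\sum_{t\in A}z^t\frac{\partial}{\partial x_t}\Big)^{k+1}P=0\qquad\textrm{for all }z\in\mathbb{C}.
\end{equation}
We then call $P$ {\em $k$-flat}. Such a polynomial has degree at most $k$ in the amplitude of any complex sinusoid added to the data. Equivalently, it vanishes to order at least $n-k$ at every sinusoid. We will show that the standard deviation of $\log|P(Y_A)|$ is then $O(k\sqrt n)$, whatever the spectrum.

For $2p-1$ consecutive times, the Hankel determinant $\det(x_{i+j-1})_{i,j\le p}$ satisfies (\ref{eq:flat}) with $k=1$, since a complex sinusoid has a Hankel matrix of rank one. This is the fact behind Prony's method. But the determinant needs equally spaced data, and it changes in a simple way under (\ref{eq:model}) only if $\log\sigma_t$ is affine in $t$. The observation on which this paper rests is that no formula is needed. In a space of dimension $d$, condition (\ref{eq:flat}) imposes at most $T^22^{-k}d$ linear constraints. So once $k$ is of order $\log T$, flat polynomials are plentiful on every set $A$, and there is room to prescribe how they respond to the modulation. Finding a polynomial by counting constraints is the auxiliary polynomial method of Diophantine approximation (Siegel (1929)), known in combinatorics as the method of multiplicities (Dvir, Kopparty, Saraf and Sudan (2013)).

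\subsection{The estimator and the test statistic}\label{sec:def}

Suppose for now that the entries of each $g_t$ are integers of absolute value at most $H\geq1$, and put
\begin{equation}\label{eq:k}
k=\big\lceil\log_2\{13T^2(2TH+1)^{2m}\}\big\rceil\leq Cm\log(TH).
\end{equation}
A {\em matched pair} is a nonempty set $A\subset S$ together with an integer $h$ such that $A+h\subset S$. We write $n=|A|$ and $x_{A+h}=(x_{t+h})_{t\in A}$. A nonzero real homogeneous polynomial $P$ of degree $n$ in $x_A$ is {\em admissible} for the pair if it is $k$-flat and the two vectors
\[
w=\sum_{t\in A}\beta_tg_t,\qquad w^*=\sum_{t\in A}\beta_tg_{t+h}
\]
are the same for all monomials $\prod_tx_t^{\beta_t}$ that occur in $P$. For such a $P$ define
\[
a=\frac{w^*-w}{\sqrt n},\qquad
\widehat c(a)=\frac{\log|P(X_{A+h})|-\log|P(X_A)|}{\sqrt n}.
\]
Since $P(X_A)=e^{\theta'w}P(Y_A)$ and $P(X_{A+h})=e^{\theta'w^*}P(Y_{A+h})$, we have
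\begin{equation}\label{eq:reg}
\widehat c(a)=a'\theta+e_a,\qquad e_a=\frac{\log|P(Y_{A+h})|-\log|P(Y_A)|}{\sqrt n}.
\end{equation}
By stationarity $e_a$ has mean zero. Thus (\ref{eq:reg}) is a linear regression whose mean does not involve the spectrum.

Let $\mathcal{A}$ be the finite set of vectors $a$ that arise in this way, and fix one pair and one polynomial for each. By Lemma \ref{lem:exist} below, $\mathcal A$ spans $\R^m$. The equivalence theorem of Kiefer and Wolfowitz (1960) then gives probabilities $p_a$ such that $\Gamma=\sum_ap_aaa'$ is invertible and $a'\Gamma^{-1}a\leq m$ for all $a\in\mathcal A$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\theta=\Gamma^{-1}\sum_{a\in\mathcal A}p_a\,a\,\widehat c(a).
\end{equation}
We measure vectors $u\in\R^m$ by
\[
\|u\|_S=\max_{(A,h)}\frac1{\sqrt{|A|}}\sum_{t\in A}u'(g_{t+h}-g_t),
\]
where the maximum is over matched pairs. This is a seminorm, since $(A+h,-h)$ is matched whenever $(A,h)$ is. The test statistic for the hypothesis of stationarity, $\theta=0$, is $\mathcal{T}=\|\widehat\theta\|_S^2$.

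\begin{remark}[Practical issues]
The estimator is defined by finitely many linear algebra problems that do not involve the data. Their dimension is exponential in $T$, and we know no efficient algorithm. The constants below are large, and the observations are treated as exact real numbers. Our results describe what one realisation can reveal. They are not a replacement for DFT methods when the assumptions of those methods hold.
\end{remark}

\subsection{The power of the test}

The power will be governed by $\|\theta\|_S$. To interpret this quantity, let $\bar g$ be the average of $g_t$ over $S$, and put
\[
L(u)=\sum_{t\in S}\{u'(g_t-\bar g)\}^2,\qquad
D(u)=\frac1{T^2}\sum_{s,t\in S}|u'(g_s-g_t)|.
\]
Then $L(\widehat\theta-\theta)$ is the total squared error in the centred profile $\log\sigma_t$. It is the natural loss, because $2L$ is the Fisher information for $\theta$ in white noise of unknown variance. The quantity $D(\theta)$ is a Gini mean difference of $\log\sigma_t$, as used by Schmidt et al. (2021).

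\begin{lemma}\label{lem:norms}
For all real covariates and all $u$,
\[
L(u)\leq\frac{2T}{|S|}\log(eT)\,\|u\|_S^2,\qquad D(u)\leq\frac{4}{\sqrt T}\|u\|_S .
\]
\end{lemma}
PROOF. See Appendix \ref{app:main}. \hfill $\Box$

\section{Sampling properties under an arbitrary spectrum}\label{sec:main}

\begin{assumption}\label{ass:main}
Model (\ref{eq:model}) holds, and
\begin{itemize}
\item[(i)] $\{Y_t\}$ is a zero mean stationary Gaussian series, and the covariance matrix $\Sigma_S$ of $Y_S$ is nonsingular;
\item[(ii)] $L(u)>0$ for every $u\neq0$;
\item[(iii)] the entries of $g_t$ are integers of absolute value at most $H\geq1$.
\end{itemize}
\end{assumption}

Nonsingularity holds whenever the spectral measure has infinite support. The spectral measure need not have a density, and it may depend on $T$ in any way. Part (ii) says that $\theta$ is identifiable. It implies that $m<T$ and that $\|\cdot\|_S$ is a norm.

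The argument has two ingredients. The first is a variance bound in which the spectrum does not appear.

\begin{lemma}\label{lem:var}
Suppose Assumption \ref{ass:main}(i) holds. If $A\subset S$ and $P$ is a nonzero real $k$-flat polynomial in $x_A$, then
$\var(\log|P(Y_A)|)\leq\frac12\pi^2k^2|A|$.
\end{lemma}
PROOF. This is a special case of Lemma \ref{lem:vargen}. \hfill $\Box$

\vspace{3mm}
The second is that admissible polynomials respond to every direction in the parameter space.

\begin{lemma}\label{lem:exist}
Suppose Assumption \ref{ass:main}(ii,iii) holds. Then $\max_{a\in\mathcal A}a'u\geq\frac12\|u\|_S$ for every $u\in\R^m$.
\end{lemma}
PROOF. See Appendix \ref{app:aux}. \hfill $\Box$

\vspace{3mm}
We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:main} holds, and let $k$ be given by (\ref{eq:k}). Then $\widehat\theta$ is unbiased, the distribution of $\widehat\theta-\theta$ does not depend on $\theta$, and
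\begin{equation}\label{eq:main}
\Ex\|\widehat\theta-\theta\|_S^2\leq8\pi^2mk^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:main2}
\Ex L(\widehat\theta-\theta)\leq16\pi^2\frac{T}{|S|}\,mk^2\log(eT),\qquad
\Ex D(\widehat\theta-\theta)^2\leq128\pi^2\frac{mk^2}{T}.
\end{equation}
On the other hand, every estimator $\widetilde\theta$ has $\sup\Ex L(\widetilde\theta-\theta)\geq m/2$, where the supremum is over $\theta\in\R^m$ and Gaussian white noise $\{Y_t\}$ of any variance.
\end{theorem}
PROOF. See Appendix \ref{app:main}. \hfill $\Box$

\vspace{3mm}
Suppose that $m$ is fixed, $H$ is polynomial in $T$ and $|S|\geq\epsilon T$. The theorem then says that no spectrum is worse than white noise by more than a factor $O(\log^3T)$. The same is true for testing.

\begin{corollary}\label{cor:test}
Suppose Assumption \ref{ass:main} holds and $0<\alpha<1$.
\begin{itemize}
\item[(i)] The test that rejects when $\mathcal T>8\pi^2mk^2/\alpha$ has level at most $\alpha$. Its power is at least $1-\alpha$ whenever
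\[
L(\theta)>\frac{64\pi^2}{\alpha}\,\frac{T}{|S|}\,mk^2\log(eT).
\]
\item[(ii)] Any test of $\theta=0$ against a given $\theta$, whose two error probabilities are at most $\alpha$ for all Gaussian white noises, must have $L(\theta)\geq2\log\{1/(4\alpha)\}$.
\end{itemize}
\end{corollary}
PROOF. See Appendix \ref{app:main}. \hfill $\Box$

\vspace{3mm}
The same estimator works for some series that are nonlinear and have long memory at the same time.

\begin{assumption}\label{ass:nongauss}
We have $Y_t=\sum_{j\in\mathbb Z}\psi_j(Z_{t-j}+\eta_{t-j})$ with $0<\sum_j\psi_j^2<\infty$. Here $\{Z_t\}$ is standard Gaussian white noise, and $\{\eta_t\}$ is an independent, zero mean, strictly stationary series. There is a constant $c_0$ such that $\var f(\eta_1,\ldots,\eta_r)\leq c_0\Ex|\nabla f(\eta_1,\ldots,\eta_r)|^2$ for all $r$ and all smooth Lipschitz $f$.
\end{assumption}

The Poincar\'e inequality in this assumption holds for independent centred exponential or uniform variables. It also holds for a centred stationary solution of $\eta_t=F(\eta_{t-1})+\zeta_t$, where $F$ is a strict contraction and $\{\zeta_t\}$ is Gaussian white noise. Nothing beyond square summability is required of $\{\psi_j\}$.

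\begin{theorem}\label{thm:nongauss}
Replace Assumption \ref{ass:main}(i) by Assumption \ref{ass:nongauss}. Then $\widehat\theta$ is unbiased, and (\ref{eq:main}) and (\ref{eq:main2}) hold with their right hand sides multiplied by $1+c_0$.
\end{theorem}
PROOF. See Appendix \ref{app:main}. \hfill $\Box$

\begin{remark}[Random fields]
Let $\{Y_t\}$ be a stationary Gaussian field on $\mathbb Z^d$, let $S\subset\{1,\ldots,\ell\}^d$ and put $T=\ell^d$. Read $z^t$ as $z_1^{t_1}\cdots z_d^{t_d}$. Only two counts in the proofs change. There are at most $T^{d+1}$ powers of $z$ in Lemma \ref{lem:count}, and at most $2^dT$ shifts in Lemma \ref{lem:norms}. Hence (\ref{eq:main}) holds with $T^2$ replaced by $T^{d+1}$ in (\ref{eq:k}), and (\ref{eq:main2}) holds with constants that depend on $d$.
\end{remark}

\section{Sampling properties under more general alternatives}\label{sec:beyond}

If the covariates are not integers, distinct monomials may never respond to the modulation in exactly the same way. We then use monomials with nearly the same response, and average $\log|P|$ over a large set of trial modulations. The cost is a very weak dependence on the condition number, the ratio of the largest to the smallest eigenvalue.

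\begin{theorem}\label{thm:real}
Let $R\geq2$ be an integer and $g_t\in[-1,1]^m$. There is an estimator $\widehat\theta_R$, depending only on $R$, the design and the data, with the following property. If (\ref{eq:model}) and Assumption \ref{ass:main}(i,ii) hold, $\theta\in[-R,R]^m$, and $\Sigma_S$ has condition number at most $e^R$, then
\[
\Ex\|\widehat\theta_R-\theta\|_S^2\leq Cm^3\log^2(TR).
\]
\end{theorem}
PROOF. See Appendix \ref{app:real}. \hfill $\Box$

\vspace{3mm}
Bounds for $L$ and $D$, and a test over this class, follow as in Section \ref{sec:main}. Taking $m=1$ gives a test against any specified bounded profile $\log\sigma_t$.

\begin{remark}[The size of $R$]\label{rem:R}
For a trigonometric polynomial $p(\omega)=\sum_{t=1}^Ta_te^{it\omega}$ and a measurable set $E\subset[0,2\pi]$ of positive measure, Nazarov (1993) proved that $\sum_t|a_t|\leq(C/|E|)^{T-1}\sup_E|p|$. Apply this to the half of $E$ on which $|p|$ is smallest. It follows that the condition number is $e^{O(T)}$ for any fixed spectral measure with a nonzero absolutely continuous part. So $R=T^2$ covers every such series for large $T$, and then $\log(TR)=3\log T$.
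\end{remark}

The method is not confined to modulations. Let $S=\{1,\ldots,T\}$, and consider the alternative $X=MY$, where $M$ is a known invertible matrix, for example a time-varying filter. Let $\Pi$ be the matrix that reverses time, and let $\lambda_1,\ldots,\lambda_T$ be the eigenvalues of $\rho=\Pi M\Pi M^{-1}$ in decreasing order of modulus. Put
\[
\Lambda(M)=\max_{1\le n\le T}\frac1{\sqrt n}\sum_{i=1}^n\log|\lambda_i| .
\]

\begin{theorem}\label{thm:linear}
Let $R\geq2$ be an integer, let $0<\alpha<1$, and suppose that $\Lambda(M)\geq C\alpha^{-1/2}\log(TR)$. There is a test, depending on $M$, $R$ and $\alpha$, such that for every $\{Y_t\}$ satisfying Assumption \ref{ass:main}(i):
\begin{itemize}
\item[(i)] if $X=Y$, it rejects with probability at most $\alpha$;
\item[(ii)] if $X=MY$ and the covariance matrix of $X$ has condition number at most $e^R$, it rejects with probability at least $1-\alpha$.
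\end{itemize}
If $M=\exp(G)$ with $G$ symmetric, then $\Lambda(M)^2\geq\|G-\Pi G\Pi\|_F^2/\{2\log(eT)\}$, where $\|\cdot\|_F$ is the Frobenius norm.
\end{theorem}
PROOF. See Appendix \ref{app:linear}. \hfill $\Box$

\begin{remark}
In white noise, the alternative $\exp(G)Y$ can be detected with small error only if $\|G\|_F$ is large, by the proof of Corollary \ref{cor:test}(ii). So the theorem is optimal up to logarithmic factors when $\Pi G\Pi=-G$. One cannot replace $\|G-\Pi G\Pi\|_F$ by the distance from $G$ to the Toeplitz matrices. To see this, let $T=3h$, let $\Sigma$ have autocovariances $1$ at lag $0$, $1/2$ at lag $2h$ and zero elsewhere, and put $G=\frac12\log\Sigma$. The diagonal of $G$ is $\frac14\log\frac34$ on the outer thirds and $0$ on the middle third. Yet $\exp(G)Y$ is stationary when $Y$ is white noise.
\end{remark}

Finally we show that a smoothness assumption cannot take the place of (\ref{eq:model}). Let $\mathcal S_r$ be the set of positive functions $\sigma$ on $[0,1]$ such that $\log\sigma$ and its first $r$ derivatives are continuous and bounded by $1$ in absolute value. Put $\delta(\sigma)=\log\sigma(1)-\log\sigma(0)$.

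\begin{theorem}\label{thm:smooth}
For each $r\geq1$ there is $c_r>0$ such that, for every $T$ and every estimator $\widehat\delta$ based on $X_t=\sigma(t/T)Y_t$, $t=1,\ldots,T$,
\[
\sup\Prob\big(|\widehat\delta-\delta(\sigma)|\geq1/4\big)\geq c_r .
\]
The supremum is over $\sigma\in\mathcal S_r$ and all $\{Y_t\}$ satisfying Assumption \ref{ass:main}(i).
\end{theorem}
PROOF. See Appendix \ref{app:smooth}. \hfill $\Box$

\section{Examples}\label{sec:ex}

\subsection{Polynomial trends and infill sampling}

\begin{corollary}\label{cor:poly}
Fix $m$ and $\epsilon>0$. Let $X_t=\exp\{\sum_{i=1}^mq_i(t/T)^i\}Y_t$ be observed on a set $S$ with $|S|\geq\epsilon T$, and suppose Assumption \ref{ass:main}(i) holds. There is an unbiased estimator $\widehat q$ such that
\[
\Ex|\widehat q-q|^2\leq C_{m,\epsilon}\frac{\log^2T}{T}\qquad\textrm{for all }T\geq T_{m,\epsilon},
\]
where the constants depend only on $m$ and $\epsilon$.
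\end{corollary}
PROOF. See Appendix \ref{app:smooth}. \hfill $\Box$

\vspace{3mm}
Since the spectrum may depend on $T$, we can take $Y_t=Z(t/T)$. Here $Z$ is any zero mean, mean square continuous, stationary Gaussian process on $\R$ whose spectral measure is not purely atomic. Its paths may be rough or analytic. The bound is summable along $T=2^j$. Hence a single rule, which does not involve the covariance of $Z$, recovers $q$ almost surely from one path of $\exp(\sum_iq_iu^i)Z(u)$ on $[0,1]$.

\subsection{Other models}

\begin{itemize}
\item[(i)] Seasonal indicators, regime indicators and the spline bases $(t-t_0)_+^j$ with integer knots $t_0$ are integer valued. Theorem \ref{thm:main} applies to any linearly independent collection of them that satisfies Assumption \ref{ass:main}(ii).
\item[(ii)] Suppose that an arbitrary pattern $A$ of $n$ times is observed twice, on disjoint sets $A$ and $A+h$, with a change of scale between the two. Then $\|u\|_S\geq|u|\sqrt n$. By (\ref{eq:main}), the logarithm of the change is estimated with root mean square error at most $Cn^{-1/2}\log T$, however sparse the pattern is.
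\item[(iii)] The DFT covariance at lag $r$ of Dwivedi and Subba Rao (2009) responds to the $r$th Fourier coefficient of $\sigma^2$. The corresponding covariates are $\cos(2\pi rt/T)$ and $\sin(2\pi rt/T)$. Take complete data, finitely many lags and bounded coefficients. Then Theorem \ref{thm:real} and Remark \ref{rem:R} give the rate $T^{-1/2}\log T$ for every fixed Gaussian series whose spectral measure has a nonzero absolutely continuous part.
\item[(iv)] Let $G_{st}=\delta T^{-1}(s+t-T-1)b_{s-t}$, where $\{b_j\}$ is a known even, absolutely summable, nonzero sequence and $0<\delta\le 1$. This describes a log spectrum that drifts linearly in time, at a speed that depends on the frequency. Here $\Pi G\Pi=-G$ and $\|G\|_F^2\asymp\delta^2T$. For the same series as in (iii), Theorem \ref{thm:linear} detects a specified $\delta$ of order $T^{-1/2}\log^{3/2}T$.
\end{itemize}

\section{Conclusions}

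For a modulated Gaussian series with a log-linear variance model of fixed dimension and integer covariates of polynomial size, an unknown spectrum costs at most logarithmic factors. This holds for estimation and for testing, and it survives arbitrary gaps that leave a fixed proportion of the data. The conditions on the spectral density in the DFT approach therefore come from the method, and are not needed to identify the modulation at nearly the parametric rate. Three questions remain open. We do not know whether the logarithmic factors and the dependence on $m$ can be improved, whether the condition number can be removed from Theorems \ref{thm:real} and \ref{thm:linear}, or whether the same guarantees can be attained in polynomial time.

\appendix

\section{Appendix}

Write $\partial_v=\sum_iv_i\,\partial/\partial x_i$ and $\mathbf e(z)=(z,z^2,\ldots,z^T)'$. For a real $n\times T$ matrix $B$, a polynomial $P$ on $\R^n$ is {\em $k$-flat for $B$} if $\partial_{B\mathbf e(z)}^{k+1}P=0$ for all $z\in\mathbb C$. Condition (\ref{eq:flat}) is the case $B=B_A$, the matrix that selects the coordinates in $A$. We use the standard fact that $\log|P(W)|$ has finite moments of all orders when $P\neq0$ and $W$ is a nondegenerate Gaussian vector (see Carbery and Wright (2001)).

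\subsection{Some results on logarithms of polynomials}

\begin{lemma}\label{lem:one}
If $\xi$ is standard normal and $z\in\mathbb C$, then $\var(\log|\xi-z|)\leq\pi^2/8$ and $\Ex\log|\xi-z|\geq-1$.
\end{lemma}
PROOF. Let $\xi^*$ be an independent copy of $\xi$, and let $a=\Re z$. Adding $(\Im z)^2$ to both terms of the ratio $(\xi^*-a)^2/(\xi-a)^2$ moves it towards $1$. Hence
\[
\var(\log|\xi-z|)\leq\tfrac12\Ex\log^2\tan\vartheta,\qquad\textrm{where }\tan\vartheta=|\xi^*-a|/|\xi-a|,\quad\vartheta\in[0,\pi/2].
\]
The density of $\vartheta$ is proportional to
\[
\int_0^\infty re^{-r^2/2}\cosh(ar\cos\vartheta)\cosh(ar\sin\vartheta)\,dr .
\]
Since $x\mapsto\log\cosh\sqrt x$ is concave, this density is symmetric about $\pi/4$ and nondecreasing on $[0,\pi/4]$. On that interval $\log^2\tan\vartheta$ decreases. So $\Ex\log^2\tan\vartheta$ is at most its value under the uniform distribution, which is $\pi^2/4$. For the second claim, $|\xi-z|$ is stochastically larger than $|\xi|$, and $\Ex\log|\xi|=-0.635\ldots$ \hfill $\Box$

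\vspace{3mm}
The next lemma is the inequality of Efron and Stein (1981) with a tight frame in place of an orthonormal basis. Inequalities of this kind are known from the Gaussian Gibbs sampler (Amit (1996)) and from Brascamp--Lieb theory (Barthe, Cordero-Erausquin, Ledoux and Maurey (2011)). We include a proof.

\begin{lemma}\label{lem:frame}
Let $Z\sim\mathcal N(0,I_n)$, and let $\nu$ be a measure on the unit sphere with $\int uu'\,d\nu(u)=I_n$. If $\Ex f(Z)^2<\infty$, then
\[
\var f(Z)\leq\int\Ex\,\var\{f(Z)\mid(I-uu')Z\}\,d\nu(u).
\]
\end{lemma}
PROOF. The Hermite expansion identifies the component of $f$ of degree $d$ isometrically with a symmetric tensor $f_d\in(\R^n)^{\otimes d}$. Conditioning on $(I-uu')Z$ acts on $f_d$ as the projection $(I-uu')^{\otimes d}$. This projection is dominated by $(I-uu')\otimes I^{\otimes(d-1)}$. Therefore
\[
\Ex\,\var\{f(Z)\mid(I-uu')Z\}\geq\sum_{d\geq1}\big\langle f_d,\;(uu'\otimes I^{\otimes(d-1)})f_d\big\rangle .
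\]
Integrating the right hand side gives $\sum_{d\geq1}|f_d|^2=\var f(Z)$. \hfill $\Box$

\begin{lemma}\label{lem:vargen}
Let $Y=(Y_1,\ldots,Y_T)'$ come from a zero mean stationary Gaussian series, and let $B$ be a real $n\times T$ matrix such that $\Sigma=\var(BY)$ is nonsingular. If $P\neq0$ is real and $k$-flat for $B$, then for every $y\in\R^n$,
\[
\var(\log|P(y+BY)|)\leq\tfrac12\pi^2k^2n .
\]
\end{lemma}
PROOF. Let $\mu$ be the spectral measure, and write $B\mathbf e(e^{i\omega})=v_1(\omega)+iv_2(\omega)$ with $v_1,v_2$ real. Then
\[
\Sigma=\int(v_1v_1'+v_2v_2')\,d\mu .
\]
The commuting operators $\partial_{v_1+iv_2}$ and $\partial_{v_1-iv_2}$ each annihilate $P$ when applied $k+1$ times. By the binomial theorem, $\partial_{v_j}^{2k+1}P=0$. So $P$ has degree at most $2k$ on every line parallel to $v_1(\omega)$ or $v_2(\omega)$.

Write $BY=\Sigma^{1/2}Z$ and $f(Z)=\log|P(y+\Sigma^{1/2}Z)|$. Let $\nu$ give mass $|\Sigma^{-1/2}v_j(\omega)|^2\,d\mu(\omega)$ to the unit vector in the direction $\Sigma^{-1/2}v_j(\omega)$, for $j=1,2$. Then $\int uu'\,d\nu=I_n$, and taking traces shows that $\nu$ has total mass $n$.

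Fix one of these unit vectors $u$. Given $(I-uu')Z$, the variable $f(Z)$ is almost surely the logarithm of the modulus of a nonzero polynomial of degree at most $2k$ in the standard normal variable $u'Z$. Factor this polynomial. By Lemma \ref{lem:one} and Minkowski's inequality, the conditional variance is at most $(2k)^2\pi^2/8$. Now apply Lemma \ref{lem:frame}. \hfill $\Box$

\vspace{3mm}
For a polynomial $Q$, let $[Q]$ be the largest absolute value of its coefficients.

\begin{lemma}\label{lem:mean}
Let $Q\neq0$ be real and homogeneous of degree $n\leq T$ on $\R^n$. Let $W$ be zero mean Gaussian with $I\leq\var(W)\leq e^RI$, where $R\geq2$. Then
\[
\big|\Ex\log|Q(W)|-\log[Q]\big|\leq T^2R .
\]
\end{lemma}
PROOF. Since $|Q(W)|\leq[Q](\sum_i|W_i|)^n$, Jensen's inequality gives
\[
\Ex\log|Q(W)|\leq\log[Q]+n(\log n+R/2).
\]
For the lower bound, let $v$ maximise $|Q|$ on the unit sphere. Let $\epsilon_1,\ldots,\epsilon_n$ be independent random signs, and let $v_1,\ldots,v_n$ be coordinate vectors, possibly repeated. Then
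\[
\partial_{v_1}\cdots\partial_{v_n}Q=\Ex\Big\{\epsilon_1\cdots\epsilon_n\,Q\Big(\sum_i\epsilon_iv_i\Big)\Big\},
\]
and hence $[Q]\leq n^n|Q(v)|$. As $\var(W)\geq vv'$, we may write $W=\xi v+W^*$, with $\xi$ standard normal and independent of $W^*$. Given $W^*$, $Q(W)$ is a polynomial of degree $n$ in $\xi$ with leading coefficient $Q(v)$. Lemma \ref{lem:one} gives $\Ex\log|Q(W)|\geq\log[Q]-n(\log n+1)$. Both error terms are at most $T(T+R)\leq T^2R$. \hfill $\Box$

\subsection{The auxiliary polynomials}\label{app:aux}

Let $1\leq n\leq T$, and let $V_d$ be the space of real homogeneous polynomials of degree $d$ on $\R^n$. Let $\mathcal N$ be the set of exponent vectors $\beta$ of the monomials in $V_n$.

\begin{lemma}\label{lem:pz}
If $c_1,\ldots,c_n\geq0$, then a proportion at least $1/12$ of the $\beta\in\mathcal N$ satisfy $\sum_ic_i\beta_i\geq\frac12\sum_ic_i$.
\end{lemma}
PROOF. A uniformly chosen $\beta$ is multinomial, with $n$ trials and a probability vector that is uniform on the simplex. Hence $\Ex\beta_i=1$ and $\Ex\beta_i(\beta_i-1)=2(n-1)/(n+1)\leq2$. By Minkowski's inequality, $\Ex(\sum_ic_i\beta_i)^2\leq3(\sum_ic_i)^2$. The Paley--Zygmund inequality gives the result. \hfill $\Box$

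\begin{lemma}\label{lem:count}
Let $B_s$, $s\in\R^q$, be $n\times T$ matrices whose entries are real polynomials of degree at most $N$ in each coordinate of $s$. The elements of $V_n$ that are $k$-flat for every $B_s$ form a subspace of codimension at most $T^2(TN+1)^q\,2^{-k}|\mathcal N|$. For a single matrix the bound is $T^22^{-k}|\mathcal N|$.
\end{lemma}
PROOF. If $k\geq n$ there is no constraint, so suppose that $k+1\leq n\leq T$. The operator $\partial^{k+1}_{B_s\mathbf e(z)}$ is a polynomial in $(z,s)$. Its powers of $z$ lie between $1$ and $T^2$, and its degree in each coordinate of $s$ is at most $TN$. So it has at most $T^2(TN+1)^q$ coefficients, each a real linear map from $V_n$ to $V_{n-k-1}$. Flatness means that all of these maps annihilate $P$. Finally, $\dim V_{d-1}/\dim V_d=d/(d+n-1)$. This is at most $1$ for $d=n$ and at most $1/2$ for $d<n$. Hence $\dim V_{n-k-1}\leq2^{-k}|\mathcal N|$. \hfill $\Box$

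\vspace{3mm}
{\bf PROOF of Lemma \ref{lem:exist}}
Let $u\neq0$, and let $(A,h)$ attain $\|u\|_S>0$. The numbers $c_t=u'(g_{t+h}-g_t)$, $t\in A$, are nonnegative, since removing a negative one would increase the maximum. By Lemma \ref{lem:pz}, a proportion at least $1/12$ of the $\beta\in\mathcal N$ satisfy
\begin{equation}\label{eq:good}
\frac1{\sqrt n}\sum_{t\in A}\beta_t\,u'(g_{t+h}-g_t)\geq\frac12\|u\|_S .
\end{equation}
The pair $(w,w^*)$ takes at most $(2TH+1)^{2m}$ values. So there is a set $\mathcal M$ of exponents that satisfy (\ref{eq:good}), share one value of $(w,w^*)$, and number
\[
|\mathcal M|\geq\frac{|\mathcal N|}{12(2TH+1)^{2m}}>T^22^{-k}|\mathcal N| .
\]
By Lemma \ref{lem:count}, the span of the corresponding monomials contains a nonzero $k$-flat polynomial. It is admissible, and its vector $a$ satisfies $a'u\geq\frac12\|u\|_S$ by (\ref{eq:good}). \hfill $\Box$

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:nongauss}}\label{app:main}

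We first note an elementary inequality. Let $c_1\geq\cdots\geq c_r\geq0$ with $r\leq T$, and put $\gamma=\max_nn^{-1/2}\sum_{i\leq n}c_i$. Then $c_n\leq\gamma/\sqrt n$, and so
\begin{equation}\label{eq:lorentz}
\sum_ic_i^2\leq\gamma^2\log(eT),\qquad\sum_ic_i\leq\gamma\sqrt T .
\end{equation}

{\bf PROOF of Lemma \ref{lem:norms}}
Put $x_t=u'g_t$. We have
\[
|S|L(u)=\sum_{s,t\in S}(x_s-x_t)_+^2,\qquad T^2D(u)=2\sum_{s,t\in S}(x_s-x_t)_+ .
\]
Group the terms by $h=s-t$, which takes fewer than $2T$ values. Apply (\ref{eq:lorentz}) to each group, noting that $\gamma\leq\|u\|_S$. \hfill $\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:main}}
By (\ref{eq:reg}) and (\ref{eq:est}), the error $u=\widehat\theta-\theta$ equals $\Gamma^{-1}\sum_ap_aae_a$. It is a function of $Y$ alone and has mean zero. The Cauchy--Schwarz inequality gives
\[
u'\Gamma u=\sum_ap_a(a'u)e_a\leq(u'\Gamma u)^{1/2}\Big(\sum_ap_ae_a^2\Big)^{1/2}.
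\]
Moreover, $(a'u)^2\leq(a'\Gamma^{-1}a)(u'\Gamma u)\leq m\,u'\Gamma u$ for every $a\in\mathcal A$. By Lemma \ref{lem:exist},
\begin{equation}\label{eq:kw}
\|\widehat\theta-\theta\|_S^2\leq4m\sum_ap_ae_a^2 .
\end{equation}
The vectors $Y_A$ and $Y_{A+h}$ have the same distribution. Hence Lemma \ref{lem:var} and Minkowski's inequality give $\Ex e_a^2\leq2\pi^2k^2$, whatever the dependence between them. This proves (\ref{eq:main}), and (\ref{eq:main2}) follows from Lemma \ref{lem:norms}.

For the lower bound, take white noise of variance $\exp(-2\theta'\bar g)$. The $X_t$ are then independent, with log standard deviations $\theta'(g_t-\bar g)$. In coordinates where $L$ is the squared Euclidean norm, the Fisher information is $2I_m$ at every $\theta$. The van Trees inequality (Gill and Levit (1995)), with increasingly diffuse priors, gives the bound $m/2$. \hfill $\Box$

\vspace{3mm}
{\bf PROOF of Corollary \ref{cor:test}}
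Put $c=8\pi^2mk^2/\alpha$. By Markov's inequality, $\Prob(\|\widehat\theta-\theta\|_S^2>c)\leq\alpha$. This gives the level. The condition on $L(\theta)$ and Lemma \ref{lem:norms} imply that $\|\theta\|_S>2\sqrt c$, so the triangle inequality gives the power.

For (ii), the Hellinger affinity of $\mathcal N(0,1)$ and $\mathcal N(0,e^{2x})$ is $(\cosh x)^{-1/2}\geq e^{-x^2/4}$. In the white noise model of the previous proof, the affinity of the two hypotheses is therefore at least $e^{-L(\theta)/4}$. The two error probabilities of any test sum to at least half its square. \hfill $\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:nongauss}}
Strict stationarity gives $\Ex e_a=0$, so it is enough to prove Lemma \ref{lem:var} with the extra factor $1+c_0$. Write $Y_A=\Psi Z+\Psi\eta$, where $\Psi=(\psi_{t-j})_{t\in A,\,j\in\mathbb Z}$. The matrix $\Sigma=\Psi\Psi'$ is nonsingular, because $\sum_j\psi_jZ_{t-j}$ has a nonzero spectral density. Put $V=\frac12\pi^2k^2n$ and $\varphi(y)=\Ex\log|P(y+\Psi Z)|$.

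By Lemma \ref{lem:vargen}, the variance of $\log|P(Y_A)|$ given $\eta$ is at most $V$. Differentiating the Gaussian density gives
\[
\Sigma^{1/2}\nabla\varphi(y)=\cov\big(\log|P(y+\Psi Z)|,\ \Sigma^{-1/2}\Psi Z\big).
\]
Bessel's inequality and Lemma \ref{lem:vargen} then give $|\Sigma^{1/2}\nabla\varphi(y)|^2\leq V$ for all $y$. Let $\Psi_r$ keep only the columns with $|j|\leq r$. Since $\Psi_r\Psi_r'\leq\Sigma$, the Poincar\'e inequality gives $\var\,\varphi(\Psi_r\eta)\leq c_0V$. Applied to linear functions, it also shows that $\Psi_r\eta\to\Psi\eta$ in mean square. As $\varphi$ is Lipschitz, $\var\,\varphi(\Psi\eta)\leq c_0V$. Adding the two components of the variance completes the proof. \hfill $\Box$

\subsection{Proof of Theorem \ref{thm:real}}\label{app:real}

Put
\[
q=2m,\qquad\epsilon=\frac1{4q^2R},\qquad K=2qT^2R^2,\qquad K_1=2qK,\qquad N=10K_1,
\]
and in this section let
\[
k=\big\lceil\log_2\{13T^2(TN+1)^q(2T/\epsilon+1)^q\}\big\rceil .
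\]
Since $m<T$, we have $k\leq Cm\log(TR)$. For a matched pair $(A,h)$, let $b_t=(g_t',g_{t+h}')'\in[-1,1]^q$, and for $s\in\R^q$ define the diagonal matrices
\[
\tau_s=\textrm{diag}\big(e^{s'b_t}\big)_{t\in A},\qquad
\widetilde\tau_s=\textrm{diag}\Big(\sum_{j=0}^N\frac{(s'b_t)^j}{j!}\Big)_{t\in A}.
\]
Then $X_A=\tau_{(\theta,0)}Y_A$ and $X_{A+h}=\tau_{(0,\theta)}Y_{A+h}$.

{\em The estimator.} For $\beta\in\mathcal N$ write $b(\beta)=\sum_t\beta_tb_t$. Call $(P,\beta^*)$ admissible if $0\neq P\in V_n$ is $k$-flat for every $\widetilde\tau_sB_A$, and every exponent $\beta$ in $P$ has $|b(\beta)-b(\beta^*)|_\infty\leq\epsilon$. For such a pair define
\[
F(x)=\frac1{(2K)^q}\int_{[-K,K]^q}\log|P(\tau_sx)|\,ds,
\]
\[
a=\frac1{\sqrt n}\sum_{t\in A}\beta_t^*(g_{t+h}-g_t),\qquad
\widehat c(a)=\frac{F(X_{A+h})-F(X_A)}{\sqrt n}.
\]
The resulting finite set $\mathcal A$ satisfies the conclusion of Lemma \ref{lem:exist}. Indeed, the vectors $b(\beta)$ are covered by $(2T/\epsilon+1)^q$ cubes of side $\epsilon$. One of these cubes contains $b(\beta)$ for a set $\mathcal M$ of exponents that satisfy (\ref{eq:good}), with
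\[
|\mathcal M|\geq\frac{|\mathcal N|}{12(2T/\epsilon+1)^q}>T^2(TN+1)^q2^{-k}|\mathcal N|.
\]
Lemma \ref{lem:count} supplies $P$, and we take any $\beta^*\in\mathcal M$.

Define $\widehat\theta_R$ as in Section \ref{sec:def}, using this $\mathcal A$. Then (\ref{eq:kw}) holds with $e_a=\widehat c(a)-a'\theta$, and it remains to show that $\Ex e_a^2\leq Ck^2$. Rescaling $Y$ does not change $\widehat c(a)$, so we may assume that $I\leq\Sigma\leq e^RI$, where $\Sigma=\var(Y_A)$.

{\em The bias.} Let $\chi(s)=\Ex\log|P(\tau_sY_A)|-s'b(\beta^*)-\log[P]$. Composition with $\tau_s$ multiplies the coefficient of $x^\beta$ by $e^{s'b(\beta)}$. Hence Lemma \ref{lem:mean} gives $|\chi(s)|\leq\epsilon|s|_1+T^2R$.

Let $|s_0|_\infty\leq R$. The symmetric difference of $[-K,K]^q$ and its translate by $s_0$ has volume at most $(2K)^qqR/K$, and it lies in $[-2K,2K]^q$. Therefore
\[
\big|\Ex F(\tau_{s_0}Y_A)-\Ex F(Y_A)-s_0'b(\beta^*)\big|\leq\frac{qR}{K}\,(2qK\epsilon+T^2R)=1 .
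\]
Taking $s_0=(0,\theta)$ and $s_0=(\theta,0)$, and using stationarity, we obtain $|\Ex e_a|\leq2$.

{\em The variance.} Let $s\in[-2K,2K]^q$, so that $|s'b_t|\leq K_1$. By Taylor's theorem, the entries of $\widetilde\tau_s$ approximate those of $\tau_s$ with relative error at most
\[
e^{2K_1}\frac{K_1^{N+1}}{(N+1)!}\leq e^{2K_1}(e/10)^{10K_1}\leq e^{-11K_1}.
\]
Hence $\tau_s=\widetilde\tau_s\Delta$, where $\Delta$ is diagonal and $\|\Delta-I\|\leq e^{-R}/(4T)$. Put $c=1+1/(4T)$. Then $\|\Sigma^{-1/2}\Delta\Sigma^{1/2}\|\leq c$, that is, $\Delta\Sigma\Delta\leq c^2\Sigma$. So the density of $\Delta Y_A$ is at most $c^n/\det\Delta\leq2$ times the density of $cY_A$. By Lemma \ref{lem:vargen},
\[
\var(\log|P(\tau_sY_A)|)\leq2\,\var(\log|P(c\widetilde\tau_sY_A)|)\leq\pi^2k^2n .
\]
Minkowski's inequality gives the same bound for $\var F(X_A)$ and $\var F(X_{A+h})$. Thus $\Ex e_a^2\leq4\pi^2k^2+4$, as required. \hfill $\Box$

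\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Put $K=2T^2R$ and $k=\lceil\log_2\{26(K+1)T^2\}\rceil\leq C\log(TR)$. Let $\rho^K=U\,\textrm{diag}(d_1,\ldots,d_T)\,V'$ be a singular value decomposition, with $d_1\geq\cdots\geq d_T$. Choose $n$ to maximise $n^{-1/2}\sum_{i\leq n}\log d_i$. Weyl's inequality states that $\prod_{i\leq r}d_i\geq\prod_{i\leq r}|\lambda_i|^K$ for each $r$. So the maximum is at least $K\Lambda(M)>0$, and $\log d_i\geq0$ for $i\leq n$. Let $B$ and $B^*$ consist of the first $n$ rows of $U'$ and $V'$. Then $B\rho^K=\textrm{diag}(d_1,\ldots,d_n)B^*$.

By Lemma \ref{lem:pz}, at least $|\mathcal N|/12$ exponents satisfy
\begin{equation}\label{eq:good2}
\sum_{i\leq n}\beta_i\log d_i\geq\tfrac12K\sqrt n\,\Lambda(M).
\end{equation}
By Lemma \ref{lem:count}, being $k$-flat for all of the matrices $B\rho^j$ and $B\rho^jM$, $0\leq j\leq K$, has codimension at most $2(K+1)T^22^{-k}|\mathcal N|\leq|\mathcal N|/13$. So there is a nonzero $P\in V_n$ that is $k$-flat for all of them and contains only exponents satisfying (\ref{eq:good2}). Define
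\[
W=\frac1{K\sqrt n}\sum_{j=0}^{K-1}\big\{\log|P(B\rho^j\Pi X)|-\log|P(B\rho^jX)|\big\},
\]
and reject when $W>\pi k\sqrt{2/\alpha}$.

The vectors $\Pi Y$ and $Y$ have the same distribution. If $X=Y$, then $\Ex W=0$, and $\var(W)\leq2\pi^2k^2$ by Lemma \ref{lem:vargen}. Chebyshev's inequality gives (i).

If $X=MY$, then $\Pi X$ has the same distribution as $\Pi M\Pi Y=\rho X$. Again $\var(W)\leq2\pi^2k^2$, and the sum of the expectations telescopes:
\[
K\sqrt n\;\Ex W=\Ex\log|P(B\rho^KX)|-\Ex\log|P(BX)| .
\]
As $W$ is scale invariant, we may assume that $I\leq\var(X)\leq e^RI$. The same bounds then hold for $BX$ and $B^*X$. Apply Lemma \ref{lem:mean} to $P$ and to $Q(x)=P(d_1x_1,\ldots,d_nx_n)$. By (\ref{eq:good2}), $\log[Q]\geq\log[P]+\frac12K\sqrt n\,\Lambda(M)$. Hence
\[
\Ex W\geq\tfrac12\Lambda(M)-2T^2R/K=\tfrac12\Lambda(M)-1 .
\]
If the constant in the theorem is large enough, this exceeds $2\pi k\sqrt{2/\alpha}$. Chebyshev's inequality gives (ii).

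Finally, let $M=\exp(G)$, so that $\rho=\exp(\Pi G\Pi)\exp(-G)$. For symmetric $G_1$ and $G_2$, the product of the $n$ largest eigenvalues of $e^{G_1+G_2}$ is at most that of $e^{G_1}e^{G_2}$ (Bhatia (1997), Section IX.3). Thus the $n$ largest eigenvalues of $\Pi G\Pi-G$ sum to at most $\sqrt n\,\Lambda(M)$, for every $n$. Conjugation by $\Pi$ changes the sign of this matrix, so its positive eigenvalues carry half of its squared Frobenius norm. Now use (\ref{eq:lorentz}). \hfill $\Box$

\subsection{Proof of Theorem \ref{thm:smooth} and Corollary \ref{cor:poly}}\label{app:smooth}

{\bf PROOF of Theorem \ref{thm:smooth}}
Let $Z_1$ and $Z_2$ be independent copies of
\[
Z(u)=e^{-u^2/2}\sum_{j\geq0}\xi_j\frac{u^j}{\sqrt{j!}},
\]
where the $\xi_j$ are independent standard normal variables. This process is stationary, with covariance $e^{-(u-v)^2/2}$, and $\{Z(t/T)\}$ satisfies Assumption \ref{ass:main}(i). Polynomials are dense in $C^r[0,1]$, so $Z$ lies in any nonempty open subset of that space with positive probability. Hence the sets $E_\pm=\{\sigma\in\mathcal S_r:\pm\delta(\sigma)>1/4\}$, which contain neighbourhoods of $e^{\pm u/2}$, have probabilities $p_\pm>0$.

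Apply the estimator to $X_t=Z_1(t/T)Z_2(t/T)$. Given $Z_1\in E_+$, these data follow the model with $\sigma=Z_1$. Given $Z_2\in E_-$, they follow it with $\sigma=Z_2$. When both events occur, $\widehat\delta$ is at distance at least $1/4$ from one of $\delta(Z_1)$ and $\delta(Z_2)$. If $c$ is the supremum in the theorem, it follows that $p_+p_-\leq c\,(p_++p_-)$. \hfill $\Box$

\vspace{3mm}
{\bf PROOF of Corollary \ref{cor:poly}}
Apply Theorem \ref{thm:main} with $g_t=(t,\ldots,t^m)'$, $H=T^m$ and $\theta_i=q_iT^{-i}$. By (\ref{eq:main2}), it is enough to show that $T^{-2}\sum_{s,t\in S}|p(s/T)-p(t/T)|$ is bounded below by a constant depending on $m$ and $\epsilon$, for all large $T$ and all $p(u)=\sum_{i=1}^mv_iu^i$ with $|v|=1$.

For any real $y$, the set $\{u\in[0,1]:|p(u)-y|\leq\gamma\}$ consists of at most $2m$ intervals. By the Remez inequality their total length is at most $C_m\gamma^{1/m}$. For a small enough $\gamma=\gamma(m,\epsilon)$ and large $T$, the set therefore contains at most $\epsilon T/2$ of the points $s/T$. Taking $y=p(t/T)$ for each $t\in S$ gives the lower bound $\epsilon^2\gamma/2$. \hfill $\Box$

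\section*{References}

\begin{description}\setlength{\itemsep}{0pt}
\item Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. {\em Ann. Statist.} 24, 122--140.
\item Anderes, E. B. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. {\em J. Multivariate Anal.} 102, 506--520.
\item Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. {\em Int. Math. Res. Not.} 2011, 2177--2216.
\item Bhatia, R. (1997). {\em Matrix Analysis}. Springer, New York.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\em Math. Res. Lett.} 8, 233--248.
\item Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.
\item Dvir, Z., Kopparty, S., Saraf, S. and Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. {\em SIAM J. Comput.} 42, 2305--2328.
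\item Dwivedi, Y. and Subba Rao, S. (2009). A test for second order stationarity of a time series based on the Discrete Fourier Transform (Technical Report). arXiv:0911.4744.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\em Ann. Statist.} 9, 586--596.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} 1, 59--79.
\item Harvey, A. C. (1976). Estimating regression models with multiplicative heteroscedasticity. {\em Econometrica} 44, 461--465.
\item Jentsch, C. and Subba Rao, S. (2015). A test for second order stationarity of a multivariate time series. {\em J. Econometrics} 185, 124--161.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. {\em Canad. J. Math.} 12, 363--366.
\item Kim, E. J. and Zhu, Z. (2016). One-dimensional nonstationary process variance function estimation. arXiv:1605.06579.
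\item Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. {\em Algebra i Analiz} 5(4), 3--66.
\item Paparoditis, E. (2009). Testing temporal constancy of the spectral structure of a time series. {\em Bernoulli} 15, 1190--1221.
\item P\"otscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. arXiv:1708.08688.
\item Preu{\ss}, P., Vetter, M. and Dette, H. (2013). A test for stationarity based on empirical processes. {\em Bernoulli} 19, 2715--2749.
\item Priestley, M. B. (1965). Evolutionary spectra and non-stationary processes. {\em J. Roy. Statist. Soc. B} 27, 204--237.
\item Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of time-series. {\em J. Roy. Statist. Soc. B} 31, 140--149.
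\item Schmidt, S. K., Wornowizki, M., Fried, R. and Dehling, H. (2021). An asymptotic test for constancy of the variance under short-range dependence. {\em Ann. Statist.} 49, 3460--3481.
\item Sen, K., Preu{\ss}, P. and Dette, H. (2013). Measuring stationarity in long-memory processes. arXiv:1303.3482.
\item Siegel, C. L. (1929). \"Uber einige Anwendungen diophantischer Approximationen. {\em Abh. Preuss. Akad. Wiss. Phys.-Math. Kl.} 1.
\end{description}

\end{document}
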